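# Raise it rarely: how many learning rate increases do high-probability bandit bounds need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Luo, Wei and Zhang showed that mirror descent with unbiased loss estimators has high-probability regret bounds against an adaptive adversary if its learning rate is occasionally increased. We ask whether these increases are necessary, and how many are needed.

For $K$-armed bandits, no regularizer beats regret $T^{2/3}$ without them. Regret $T^{1/2+\varepsilon}$ takes about $K\log_2(1/\varepsilon)$ increases, and regret $\tilde O(\sqrt T)$ takes $\Theta(K\log\log T)$. Our upper and lower bounds on the count agree up to the factor $K/(K-1)$.

For $d$-dimensional linear bandits with the SCRiBLe estimator, the answer is exponentially larger. Without increases the best rate is $T^{3/4}$. Regret $T^{1/2+\varepsilon}$ takes about $d/(2\varepsilon)$ increases, and regret $\tilde O(\sqrt T)$ takes $\Theta(d\log T/\log\log T)$.

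The lower bounds allow arbitrary history-dependent regularizers, unlimited decreases of the learning rate, and a complete restart at every increase. They follow from a statement about general learners, which need not use mirror descent.

## 1 Introduction

Online Mirror Descent (OMD) with unbiased loss estimators has nearly optimal expected regret in adversarial bandits when the losses are fixed in advance. The regret of a single run can be much larger, because rarely played actions are estimated poorly. The classical remedy is to bias the estimators in favor of such actions [3, 15].

Lee et al. [11] found another remedy. They keep the unbiased estimators and increase the learning rate as the iterate approaches the boundary of the decision set. This happens $O(K\log T)$ times for Multi-armed Bandits (MAB) with $K$ arms and $T$ rounds. It happens $O(d\log(\nu T))$ times in their version of SCRiBLe [1] for $d$-dimensional linear bandits, where $\nu$ is the barrier parameter.

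Their analysis needs these increases, which we call *raises*, but it does not show that an algorithm needs them. A better regularizer might work with one raise, or with none. In this work we treat raises as a resource and determine how much regret a given number of them saves.

First, raises are necessary. With the importance-weighted estimator, every OMD learner that makes fewer than $K-1$ raises suffers regret $\tilde\Omega(T^{2/3})$ with probability at least $9/10$. With the SCRiBLe estimator and fewer than $d$ raises, the corresponding bound is $\tilde\Omega(T^{3/4})$. Both exponents are tight.

Second, for MAB, each additional raise per arm roughly halves the excess exponent. With $m=0,1,2,\dots$ raises per arm we obtain regret $T^{2/3},T^{4/7},T^{8/15},\dots$, along with small-loss versions of these bounds. Improving on the rate for $m$ requires $(K-1)(m+1)$ raises in total.

Third, no such saving is possible for SCRiBLe. There, the number of raises in [11] is optimal up to a factor of order $\log\log T$.

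The table summarizes the results for fixed $K$, $d$ and $\nu$.

| Estimator | Regret with no raise | Raises for $T^{1/2+\varepsilon}$ | Raises for $\tilde O(\sqrt T)$ | Raises in [11] |
|---|---|---|---|---|
| Importance-weighted | $\tilde\Theta(T^{2/3})$ | $\approx K\log_2(1/\varepsilon)$ | $\Theta(K\log\log T)$ | $O(K\log T)$ |
| SCRiBLe | $\tilde\Theta(T^{3/4})$ | $\approx d/(2\varepsilon)$ | $\Theta\big(\frac{d\log T}{\log\log T}\big)$ | $O(d\log T)$ |

**Techniques.** The lower bounds use one property of OMD. On an interval without raises, the next iterate has estimated loss at most that of the learner. We call a large violation of this property a *leap*, and we show that every learner with small regret can be forced to leap many times.

The adversary holds one arm at a small probability until its estimated loss is much too high by chance. It then makes the learner return to that arm. The difficulty is to repeat this attack. A learner that leaps earns negative regret, which it could spend on exploration that defeats later attacks. We control these earnings with a potential function. We also bring the arm back in small steps and stop at the first leap.

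**Related work.** Increasing learning rates were introduced in [4] and combined with the log-barrier in [2]. Our algorithms modify those of [11], and the cancellation of the estimation error by a negative Bregman term is their idea. Later work improved the dimension dependence of high-probability bounds [20, 12] and added robustness to corruption [6]. We do not improve those regret rates. Our contribution is the trade-off between regret and raises.

The closest lower bounds concern particular algorithms. Pogodin and Lattimore [18] show that a class of Follow-the-Regularized-Leader (FTRL) methods, at their usual tuning, has linear regret with constant probability. Dani and Hayes [5] give an adaptive adversary that forces regret of order $T^{2/3}$ on Exp3 by holding one arm near a threshold probability. Our basic move extends theirs. We know of no earlier bound for all regularizers and tunings, or of one that counts raises.

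Our no-leap property is a variant of the fact that FTRL has nonnegative regret [9, 10]. Our doubly exponential thresholds resemble the grids of batched bandits [16, 8], where a different resource is counted.

**Structure and notation.** Section 2 treats MAB and Section 3 treats linear bandits. All proofs are in the appendices. We write $\Delta_K$ for the probability simplex, $e_k$ for its vertices, and $\mathbf 1$ for the all-one vector. The Bregman divergence of $\psi$ is $D_\psi$. The expectation $\mathbb E_t$ is conditional on the past and on the loss chosen for round $t$. The notation $\tilde O$ hides logarithmic factors, and $T\ge3$ throughout.

## 2 Multi-armed bandits: the basic case

There are $K\ge2$ arms. In round $t$ the learner chooses $w_t\in\Delta_K$, and the adversary chooses $\ell_t\in[0,1]^K$ knowing the past. The learner draws $i_t\sim w_t$ and observes $\ell_{t,i_t}$. Its regret is $\mathrm{Reg}=\sum_t\ell_{t,i_t}-L^\star$, where $L^\star=\min_k\sum_t\ell_{t,k}$. The importance-weighted estimator has $\hat\ell_{t,i_t}=\ell_{t,i_t}/w_{t,i_t}$ and is zero elsewhere.

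Throughout the paper, sampling the action is the learner's only source of randomness, as in [3, 11, 15]. Thus $w_t$ is a function of the history.

**Raises.** An *OMD learner* keeps a differentiable convex regularizer $\psi_t$, which includes the learning rate. Its domain is a relatively open convex subset of the decision set containing $w_t$. The regularizer may depend on the history in any way. Round $t$ is *ordinary* if both of the following hold:

- The mirror step $\nabla\psi_t(w_{t+1})=\nabla\psi_t(w_t)-\hat\ell_t$ holds along the affine hull of the decision set.
- The regularizer $\psi_{t+1}$ has the same domain as $\psi_t$, and $\psi_{t+1}-\psi_t$ is convex.

Every other round is a *raise*. Decreasing learning rates is therefore free. So is a fixed amount of forced exploration, which amounts to shrinking the domain. A single raise may increase all learning rates, replace the regularizer, and project or restart the iterate.

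**Leaps.** For an arbitrary learner and $s<t$, define
$$\mathrm{Leap}(s,t)=\sum_{r=s}^{t-1}\langle w_t-w_r,\hat\ell_r\rangle .$$
The interval $[s,t)$ is an *$R$-leap* if $\mathrm{Leap}(s,t)>R$. This definition uses the unbiased estimator whether or not the learner does.

**Lemma 2.1.** *(i) If an OMD learner makes no raise in $[s,t)$, then $\mathrm{Leap}(s,t)\le0$.*

*(ii) Suppose that each $w_t$ minimizes $\sum_{r<t}\langle w,\hat\ell_r\rangle+\psi_t(w)$ over a fixed set, as in FTRL. Then $\mathrm{Leap}(s,t)\le\sum_{r=s}^{t-1}\mathrm{osc}(\psi_{r+1}-\psi_r)$, where $\mathrm{osc}(f)=\sup f-\inf f$.*

**Our algorithm.** In [11], an arm's rate is raised whenever its inverse probability doubles. Much sparser thresholds suffice. A raise at $1/w_{t,k}=\rho$ earns a negative regret term of order $\rho/\eta$. While $1/w_{t,k}\le\rho'$, the estimation error is only of order $\sqrt{\rho'T}$. The next raise can therefore wait until $\rho'\approx\rho^2/(\eta^2T)$. For $m\ge0$ put
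$$a_m=\frac1{2^{m+3}-2},\qquad\text{so that}\quad a_0=\tfrac16,\quad a_1=\tfrac1{14},\quad a_2=\tfrac1{30}.$$

> **Algorithm 1: log-barrier OMD with $m$ raises per arm**
>
> **Input:** integer $m\ge0$, loss bound $L\ge K$, confidence $\delta\in(0,1)$.
>
> **Define:** $\lambda=(L/K)^{2a_m}$, thresholds $\rho_j=4K\lambda^{2^j-1}$, $\Lambda=\ln\frac{2K(m+1)T}{\delta}$, and $\eta=\min\Big\{\frac1{16(m+1)}\sqrt{\frac K{\lambda L\Lambda}},\ \frac1{8\Lambda}\Big\}$.
>
> **Initialize:** $w_1=\mathbf 1/K$.
>
> **For** $t=1,\dots,T$:
> 1. For each arm $k$, let $j_{t,k}$ be the number of $j\in\{1,\dots,m\}$ with $\rho_j<\max_{r\le t}1/w_{r,k}$.
> 2. Set $\frac1{\eta_{t,k}}=\frac1\eta\big(1-\frac{j_{t,k}}{2(m+1)}\big)$ and $\psi_t(w)=\sum_k\frac1{\eta_{t,k}}\ln\frac1{w_k}$.
> 3. Draw $i_t\sim w_t$ and set $w_{t+1}=\arg\min_{w\in\Delta_K}\langle w,\hat\ell_t\rangle+D_{\psi_t}(w,w_t)$.

**Theorem 2.2.** *Algorithm 1 makes at most $Km$ raises. Against any adaptive adversary, with probability at least $1-\delta$, if $L^\star\le L$ then*
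$$\mathrm{Reg}=O\Big((m+1)\Lambda^{3/2}\sqrt{KL}\,(L/K)^{a_m}+K\Lambda^2\Big).$$

The choice $L=\max\{T,K\}$ is always valid. Once $2^m\ge\log_2(L/K)$, the factor $(L/K)^{a_m}$ is at most $2$. We then recover the small-loss bound of [11] with $O(\log\log L)$ raises per arm.

**The lower bound.** Our main result applies to every learner, including those that use biased estimators.

**Theorem 2.3.** *Let $m\ge1$, $Q=100Km\ln T$, and*
$$\sqrt T\le R\le Q^{-17}\,T^{1/2+a_{m-1}}.$$
*For every learner there is an adaptive adversary such that, with probability at least $9/10$, either $\mathrm{Reg}>R$ or the run contains $(K-1)m$ disjoint $R$-leaps. If no run against this adversary contains that many, then also $\mathbb E[\mathrm{Reg}]\ge R$.*

Lemma 2.1 immediately gives the following consequence.

**Corollary 2.4.** *With $m$ and $R$ as above, every OMD learner that makes fewer than $(K-1)m$ raises has $\Pr[\mathrm{Reg}>R]\ge9/10$ and $\mathbb E[\mathrm{Reg}]\ge R$ against some adaptive adversary. For $m=1$, the same holds for every FTRL learner with $\sum_t\mathrm{osc}(\psi_{t+1}-\psi_t)\le R$.*

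To compare the bounds, fix $K$. Let $J^\star(\varepsilon)$ be the least number of raises with which regret $\tilde O(T^{1/2+\varepsilon})$ can be guaranteed with probability $1/2$. Then
$$(K-1)m\ \le\ J^\star(\varepsilon)\ \le\ Km\qquad\text{for }a_m\le\varepsilon<a_{m-1}.$$
If $K\ge m+2$, then $Km<(K-1)(m+1)$, so Algorithm 1 has exactly the best exponent available with its number of raises.

For $R=\sqrt T\,\mathrm{polylog}\,T$, the hypothesis of Theorem 2.3 holds with $m=\log_2\log T-O(\log\log\log T)$. The number of raises needed for such regret thus lies between $(K-1-o(1))\log_2\log T$ and $(K+o(1))\log_2\log T$.

## 3 Generalization to adversarial linear bandits

The decision set is now a convex body $\Omega$ of dimension $d$. The adversary chooses an affine loss $f_t(x)=c_t+\langle x,\ell_t\rangle$ with $|f_t|\le1$ on $\Omega$. Equivalently, the loss is linear on $\Omega\times\{1\}$. The learner plays $\tilde w_t$ and observes $f_t(\tilde w_t)$. Regret is measured against the best fixed point of $\Omega$.

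A learner uses the *SCRiBLe estimator* [1, 19] if it picks an interior point $w_t$, takes the Hessian $H_t$ of a $\nu$-self-concordant barrier at $w_t$, and sets
$$\tilde w_t=w_t+H_t^{-1/2}z_t,\qquad \hat\ell_t=d\,f_t(\tilde w_t)\,H_t^{1/2}z_t,$$
with $z_t$ uniform on the unit sphere. The lifted sampling rule of [11], restricted to the original space, is this rule for $400$ times their barrier. Raises and leaps are defined as before, and Lemma 2.1 holds unchanged.

**Why the thresholds can no longer be squared.** At distance $1/\rho$ from the boundary, this estimator can have variance of order $\rho^2$ rather than $\rho$. Both the estimation error and the gain from a raise are then linear in $\rho$. Successive thresholds can only differ by a fixed ratio $\lambda$.

**Our algorithm.** We insert this ratio into the matrix test of [11]. The test uses the positive definite quadratic forms
$$G_t(x,y)=\|x-yw_t\|_{H_t}^2+y^2,\qquad(x,y)\in\mathbb R^d\times\mathbb R .$$

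> **Algorithm 2: SCRiBLe with $(d+1)m$ raises**
>
> **Input:** a $\nu$-self-concordant barrier $\psi$ for $\Omega$, integer $m\ge1$, confidence $\delta\in(0,1)$.
>
> **Define:** $J=(d+1)m$, $\lambda=(100\nu J)^{1/m}T^{1/(2m+2)}$, $\Lambda=\ln(4T^2/\delta)$, $E=2d\lambda\sqrt{2(J+1)T\Lambda}$, and $\eta=1/(4JE)$.
>
> **Initialize:** $w_1=\arg\min\psi$ and $\mathcal S=\{1\}$.
>
> **For** $t=1,\dots,T$:
> 1. Let $H_t=\nabla^2\psi(w_t)$. If $G_t\not\preceq\lambda^2\sum_{s\in\mathcal S}G_s$ and $|\mathcal S|\le J$, add $t$ to $\mathcal S$.
> 2. Set $\frac1{\eta_t}=\frac1\eta\big(1-\frac{|\mathcal S|-1}{2J}\big)$ and $\psi_t=\psi/\eta_t$.
> 3. Play $\tilde w_t$ and set $w_{t+1}=\arg\min_{w\in\Omega}\langle w,\hat\ell_t\rangle+D_{\psi_t}(w,w_t)$.

**Theorem 3.1.** *Algorithm 2 makes at most $J=(d+1)m$ raises. Against any adaptive adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\Big(d\nu J^{3/2}(\nu J)^{1/m}\sqrt\Lambda\,\ln T\cdot T^{\frac12+\frac1{2m+2}}\Big).$$
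*If $m=1$, it makes no raise on the same event.*

**Theorem 3.2.** *Let $\Omega$ be the $d$-dimensional simplex, $m\ge1$, $Q=100(d+1)\nu m\ln T$, and*
$$\sqrt T\le R\le Q^{-17}\,T^{\frac12+\frac1{2m+2}}.$$
*For every learner that uses the SCRiBLe estimator there is an adaptive adversary such that, with probability at least $9/10$, either $\mathrm{Reg}>R$ or the run contains $dm$ disjoint $R$-leaps. In particular, an OMD learner with fewer than $dm$ raises has $\Pr[\mathrm{Reg}>R]\ge9/10$ and $\mathbb E[\mathrm{Reg}]\ge R$.*

In Theorem 3.2 the regularizer need not be related to the barrier used for sampling, and that barrier may change every round.

Fix $d$ and $\nu$, and let $\frac1{2m+2}\le\varepsilon<\frac1{2m}$. The two theorems place the number of raises needed on the simplex for regret $\tilde O(T^{1/2+\varepsilon})$ between $d(m-1)$ and $(d+1)m$. Taking $m=\Theta(\log T/\log\log T)$ in both gives the count for regret $\tilde O(\sqrt T)$.

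## 4 Conclusions

With the two standard unbiased estimators, raises are necessary for near-optimal high-probability regret. Their number is governed by how fast the estimator's variance grows near the boundary. Some restriction on the estimator is unavoidable in such a statement, since a biased estimator can be made formally unbiased by a huge correction that almost never occurs.

We have not closed the gap between $(K-1)m$ and $Km$, and we have not optimized the polynomial factors in the dimension and in $\ln T$. Our adversary is adaptive and can compute the learner's iterate. Whether fewer raises suffice against an oblivious adversary, or with privately randomized regularizers, remains open.

## A Omitted details for Section 2

### A.1 Proof of Lemma 2.1

A mirror step satisfies the three-point identity
$$\langle w_r-u,\hat\ell_r\rangle=D_{\psi_r}(u,w_r)-D_{\psi_r}(u,w_{r+1})+D_{\psi_r}(w_r,w_{r+1}).$$
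If rounds $s,\dots,t-1$ are mirror steps on a common domain, summing gives
$$\begin{aligned}\sum_{r=s}^{t-1}\langle w_r-u,\hat\ell_r\rangle={}&D_{\psi_s}(u,w_s)-D_{\psi_{t-1}}(u,w_t)\\&+\sum_{r=s}^{t-1}D_{\psi_r}(w_r,w_{r+1})+\sum_{r=s+1}^{t-1}D_{\psi_r-\psi_{r-1}}(u,w_r).\end{aligned}\tag{1}$$
Take $u=w_t$. The second term vanishes, and all the others are nonnegative when there is no raise. This proves (i). For later use, the choice $u=w_{r+1}$ in the three-point identity gives
$$D_{\psi_r}(w_r,w_{r+1})=\langle w_r-w_{r+1},\hat\ell_r\rangle-D_{\psi_r}(w_{r+1},w_r).\tag{2}$$

For (ii), let $\Phi_r$ be the minimum value of the objective of round $r$. Evaluate the objective of round $r+1$ at $w_r$, and that of round $s$ at $w_t$. This gives
$$\Phi_{r+1}-\Phi_r\le\langle w_r,\hat\ell_r\rangle+(\psi_{r+1}-\psi_r)(w_r),\qquad \Phi_t-\Phi_s\ge\sum_{r=s}^{t-1}\langle w_t,\hat\ell_r\rangle+(\psi_t-\psi_s)(w_t).$$
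Sum the first inequality over $r\in[s,t)$ and compare it with the second. ∎

### A.2 Proof of Theorem 2.2

The minimizers lie in the relative interior of the simplex, so every round is a mirror step. Each arm's rate changes at most $m$ times and stays in $[\eta,2\eta]$. Since $\lambda^{2^{m+2}-1}=L/K$,
$$\rho_{j+1}=\frac{\lambda\rho_j^2}{4K},\qquad \bar\rho:=\rho_{m+1}=4\sqrt{KL/\lambda}\ge4K .$$

**One step.** The update reads $1/w_{t+1,k}=1/w_{t,k}+\eta_{t,k}(\hat\ell_{t,k}-\mu_t)$ for some scalar $\mu_t$. We have $\mu_t\ge0$, since otherwise every coordinate would decrease. Hence
$$1/w_{t+1,k}\le1/w_{t,k}+2\eta\hat\ell_{t,k}.\tag{3}$$
It follows that $w_{t,k}-w_{t+1,k}\le2\eta w_{t,k}^2\hat\ell_{t,k}$. By (2), $D_{\psi_t}(w_t,w_{t+1})\le2\eta\ell_{t,i_t}$.

**Concentration.** We use Freedman's inequality [7] in the following form. Let $X_t\le c$ be martingale differences and fix $0<\beta\le1/c$. With probability at least $1-e^{-\Lambda}$, every $t$ satisfies $\sum_{r\le t}X_r\le\beta\sum_{r\le t}\mathbb E_rX_r^2+\Lambda/\beta$.

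For each arm $k$ and each $1\le j\le m+1$, apply it to
$$X_t=(\hat\ell_{t,k}-\ell_{t,k})\,\mathbb 1\{1/w_{t,k}\le\rho_j\},\qquad\beta=\min\Big\{1/\rho_j,\sqrt{\Lambda/(\rho_jL)}\Big\}.$$
Here $X_t\le\rho_j$ and $\mathbb E_tX_t^2\le\rho_j\ell_{t,k}$. All these inequalities hold together with probability at least $1-\delta/2$. By Markov's inequality, $\sum_{t,k}\hat\ell_{t,k}\le2KT/\delta$ with probability at least $1-\delta/2$.

Assume these events and $L^\star\le L$, and let $i$ be a best arm. Whenever $\max_{r\le t}1/w_{r,i}\le\rho_j$,
$$\sum_{r\le t}\hat\ell_{r,i}\le L^\star+2\sqrt{\rho_jL\Lambda}+\rho_j\Lambda.\tag{4}$$

**The best arm never passes $\bar\rho$.** Suppose that $t$ is the first round with $1/w_{t,i}>\bar\rho$. By (3) and (4),
$$1/w_{t,i}\le K+2\eta(2L+2\bar\rho\Lambda)\le\bar\rho\big(\tfrac14+\tfrac1{16}+\tfrac12\big),$$
a contradiction. So with $j=j_{T,i}$ we have $\max_{t\le T}1/w_{t,i}\le\rho_{j+1}$.

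**Cancellation.** Apply (1) to all $T$ rounds with $u=(1-\frac\delta T)e_i+\frac\delta{KT}\mathbf 1$. We have $D_{\psi_1}(u,w_1)\le K\Lambda/\eta$ and $\sum_t\langle u,\hat\ell_t\rangle\le\sum_t\hat\ell_{t,i}+2$. Every term in the last sum of (1) is nonpositive.

If $j\ge1$, let $r$ be the first round with $1/w_{r,i}>\rho_j$. Put $h(y)=y-1-\ln y$, so that $h(y)\ge y/2-1$. Since $u_i\ge1/2$ and $\rho_j\ge8$, the term of round $r$ is at most
$$-\frac{h(u_i/w_{r,i})}{2(m+1)\eta}\le-\frac{\rho_j}{16(m+1)\eta}\le-\rho_j\sqrt{\lambda L\Lambda/K}=-2\sqrt{\rho_{j+1}L\Lambda}.$$
This cancels the square-root term in (4) at level $j+1$. If $j=0$, that term equals $4\sqrt{K\lambda L\Lambda}$. In both cases,
$$\mathrm{Reg}\le2+\frac{K\Lambda}\eta+2\eta(L+\mathrm{Reg})+4\sqrt{K\lambda L\Lambda}+\bar\rho\Lambda .$$
Since $2\eta\le1/4$ and $\sqrt\lambda=(L/K)^{a_m}$, rearranging proves the theorem. ∎

### A.3 An adversary that forces leaps

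This subsection serves both lower bounds. The decision set is $\Delta_K$. The learner's realized loss lies in $[-1,1]$ and has conditional mean $\langle w_t,\ell_t\rangle$. Put $Q=100K\nu m\ln T$, with $\nu=1$ for MAB, and
$$\xi_{t,k}=\langle e_k-w_t,\hat\ell_t-\ell_t\rangle .$$

A *weight vector* is a vector $v$ with $v_K=1$ and $0<v_k\le1/K$ for $k<K$. Its *target* is $u=v/\|v\|_1$. Note that $1\le\|v\|_1\le2$ and that $u_k\le1/3$ for $k<K$. The iterate $w_t$ is *aligned* if $|w_{t,k}-u_k|\le u_k/Q$ for all $k$.

An estimator has *type* $p\in\{1,2\}$ if, for every weight vector $v$ and every $w_t$, there is an admissible loss $\ell_t$ with the following properties. We call this loss the *move for $v$*.

- **(M1)** If $w_t$ is aligned, then $\ell_t=\mathbf 1$ and $\mathbb E_t\xi_{t,k}^2\ge v_k^{-p}/4$ for all $k<K$.
- **(M2)** Otherwise, $\sum_kv_k\langle w_t-e_k,\ell_t\rangle\ge\min_kv_k/(2Q)$.
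- **(M3)** In both cases, $\mathbb E_t\xi_{t,k}=0$, $|\xi_{t,k}|\le Q/v_k$ and $\mathbb E_t\xi_{t,k}^2\le Q^2v_k^{-p}$ for all $k$.

**Proposition A.1.** *Let the estimator have type $p$. Put $n=2^{m+1}-1$ if $p=1$, and $n=m+1$ if $p=2$. If $\sqrt T\le R\le Q^{-17}T^{1/2+1/(2n)}$, then both conclusions of Theorem 2.3 hold.*

*Proof.* Define
$$\bar R=Q^5R,\qquad\Gamma=\frac{Q^{16}R^2}T,\qquad\gamma_0=\frac1K,\qquad\gamma_j=\Big(\frac{\gamma_{j-1}^2}\Gamma\Big)^{1/p}.$$
The levels $\gamma_j$ decrease. We have $1/\gamma_m=K^{2^m}\Gamma^{2^m-1}$ if $p=1$, and $1/\gamma_m=K\Gamma^{m/2}$ if $p=2$. With $x=R/\sqrt T$, both are at most $(Q^9x)^{n-1}$. The hypothesis says that $(Q^{17}x)^n\le\sqrt T$, so
$$\gamma_m\ge Q^{17}R/T.\tag{5}$$

Define the *slack* of arm $k$ and the *potential* by
$$Z_{t,k}=\bar R-\sum_{r<t}\langle w_r-e_k,\ell_r\rangle,\qquad P=\langle v,Z_t\rangle,$$
where $v$ is the current weight vector. Initially $v_k=\gamma_0$ for all $k<K$, so $P\le2\bar R$.

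**The adversary.** For $i=1,\dots,K-1$ in turn, it runs stages $j=1,\dots,m$. There are $(K-1)m\le Q/100$ stages.

Stage $(i,j)$ starts in some round $s$ with $v_i=\gamma_{j-1}$. Let $P_0$ be the potential at that moment. In round $t$ of the stage, write $N_k=\sum_{r=s}^{t-1}\xi_{r,k}$. Put
$$A=\frac{8\bar R}{\gamma_{j-1}},\qquad\text{so that}\qquad A^2=\frac{64\,T}{Q^6\gamma_j^p}.\tag{6}$$
The stage has two phases.

1. *Hold.* Set $v_i=\gamma_j$. Play the move for $v$ in every round until $N_i\ge A$.
2. *Climb.* Repeat the following steps.
   - Replace $v_i$ by $\min\{(1+1/Q)v_i,\gamma_{j-1}\}$.
   - Play the move for $v$ until the current iterate $w_t$ is aligned. This may take no rounds.
   - Test whether $[s,t)$ is an $R$-leap. If it is, set $v_i=\gamma_j$ and start the next stage in round $t$.

At the start of each round, before doing anything else, the adversary *quits* if one of the following holds.

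- **(Q0)** Some $Z_{t,k}$ is negative.
- **(Q1)** During a hold, $N_i\le-QA$, or at least $T/Q$ aligned rounds have been played in this hold.
- **(Q2)** During a climb, $N_i<A/2$.
- **(Q3)** For some $k\ne i$, $v_k|N_k|>Q^2\sqrt T$.

After quitting, or after the last stage, it plays zero losses. It can compute all these quantities from the history.

**Step 1: the potential stays bounded and every climb finds a leap.** We show that, until the adversary quits,
$$P\le P_0+11\bar R/Q\tag{7}$$
throughout each stage. There are at most $Q/100$ stages, so this also gives $P\le3\bar R$ at all times. By induction we may assume that $P_0\le3\bar R$.

Slacks are nonnegative before quitting. Lowering $v_i$ therefore cannot increase $P$, and one increase of $v_i$ multiplies $P$ by at most $1+1/Q$. By (M1) and (M2), playing a move cannot increase $P$. In particular, $P\le P_0$ at the end of the hold.

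Consider a test that finds no leap. By the definitions,
$$\mathrm{Leap}(s,t)=\langle w_t,\,N+Z_t-Z_s\rangle\le R .$$
Multiply this inequality by $\|v\|_1\le2$ and use the following facts:

- Alignment gives $\big|\|v\|_1w_{t,k}-v_k\big|\le v_k/Q$ for all $k$.
- Since $v_i\le\gamma_{j-1}$, we have $\langle v,Z_s\rangle\le P_0$.
- Since (Q2) fails, $N_i\ge A/2>0$.
- Since (Q3) fails, $\sum_{k\ne i}v_k|N_k|\le KQ^2\sqrt T\le Q^3R$.

We obtain
$$(1-1/Q)(P+v_iN_i)\le(1+1/Q)(P_0+Q^3R)+2R .$$
As $Q\ge200$, $P_0\le3\bar R$ and $\bar R=Q^5R$, this implies
$$P+v_iN_i\le P_0+7\bar R/Q.\tag{8}$$
After the next increase of $v_i$, the potential is at most $(1+1/Q)(P_0+7\bar R/Q)\le P_0+11\bar R/Q$. Every failed test restores (8) with the same $P_0$, so these increases do not accumulate. This proves (7).

At the top of the climb, $v_iN_i\ge\gamma_{j-1}A/2=4\bar R$. This contradicts (8), because $P\ge0$. Hence a test finds a leap at the latest when $v_i=\gamma_{j-1}$.

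**Step 2: the stages fit in the horizon.** By (M2), each non-aligned round lowers $P$ by at least $\gamma_m/(2Q)$. While $v$ is fixed, there are therefore at most $7Q\bar R/\gamma_m$ such rounds. A stage uses at most $2+2Q\ln T\le Q^2/7$ weight vectors. By (5), the number of its non-aligned rounds is at most
$$Q^3\bar R/\gamma_m\le T/Q^9.\tag{9}$$
Aligned rounds are played only during the hold, where (Q1) limits their number. A stage thus lasts at most $2T/Q$ rounds, and all stages together last at most $T/50$.

**Step 3: conditions (Q1) to (Q3) are unlikely.** Condition on the history at the start of a stage. By (M3), each $N_k$ is a martingale.

During the hold, the increments of $N_i$ have absolute value at most $Q/\gamma_j$. This is at most $A$ by (6), since (5) gives $Q^8\gamma_j^{p-2}\le T$. Stop $N_i$ when the hold ends or the adversary quits. The stopped value has mean zero and lies in $[-(Q+1)A,\,2A]$. It is therefore at most $-QA$ with probability at most $2/Q$.

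The second moment of the stopped value is at most $4Q^2A^2$. By (M1) and (6), the expected number of aligned rounds is then at most
$$16Q^2A^2\gamma_j^p=1024\,T/Q^4 .$$
By Markov's inequality, this number reaches $T/Q$ with probability at most $1/Q$. So (Q1) has probability at most $3/Q$.

The climb plays only non-aligned rounds, with $v_i\ge\gamma_j$. By (M3) and (9), the change in $N_i$ during the climb has variance at most $T/(Q^7\gamma_j^p)$. Kolmogorov's maximal inequality and (6) bound the probability of (Q2) by $1/Q$.

For $k\ne i$, the weight $v_k$ is constant during the stage, and $v_kN_k$ has variance at most $Q^2T$. The same inequality bounds the probability of (Q3) by $K/Q^2\le1/Q$.

Summing over the stages, the adversary quits through (Q1), (Q2) or (Q3) with probability at most $\frac Q{100}\cdot\frac5Q=\frac1{20}$.

**Step 4: conclusion.** Write
$$\mathrm{Reg}=\max_k(\bar R-Z_{T+1,k})+Y,$$
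where $Y$ is the learner's total realized loss minus $\sum_t\langle w_t,\ell_t\rangle$. Then $\mathbb EY=0$ and $\mathbb EY^2\le T$. By Chebyshev's inequality, $\Pr[Y<R-\bar R]\le1/100$.

If the adversary never quits, the stages give $(K-1)m$ disjoint $R$-leaps. If it quits with (Q0) holding, then $\mathrm{Reg}>\bar R+Y$. So the first conclusion fails with probability at most $1/20+1/100<1/10$.

If no run contains that many leaps, the adversary always quits, and (Q0) holds with probability at least $19/20$. When it quits without (Q0), we have $Z_{T+1,K}\le P\le3\bar R$. Therefore
$$\mathbb E[\mathrm{Reg}]\ge\tfrac{19}{20}\bar R-\tfrac1{20}\cdot2\bar R\ge R.\qquad∎$$

### A.4 Proof of Theorem 2.3

For $n=2^{m+1}-1$ we have $1/(2n)=a_{m-1}$. By Proposition A.1, it suffices to show that the importance-weighted estimator has type $1$.

If $w_t$ is aligned, play $\ell_t=\mathbf 1$. Then $\xi_{t,k}=\mathbb 1\{i_t=k\}/w_{t,k}-1$. For $k<K$, its variance satisfies
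$$\frac{1-w_{t,k}}{w_{t,k}}\ge\frac1{2v_k},\tag{10}$$
because $w_{t,k}\le(1+1/Q)\min\{v_k,1/3\}$. This gives (M1).

Otherwise, play $\ell_{t,k}=\mathbb 1\{w_{t,k}>u_k\}$. Then
$$\sum_kv_k\langle w_t-e_k,\ell_t\rangle=\tfrac12\|v\|_1\|w_t-u\|_1\ge\frac{\min_kv_k}{2Q},\tag{11}$$
which is (M2).

In both cases, $\ell_{t,k}\ne0$ only if $w_{t,k}\ge v_k/4$. Moreover,
$$\xi_{t,k}=(\hat\ell_{t,k}-\ell_{t,k})-(\ell_{t,i_t}-\langle w_t,\ell_t\rangle).$$
Hence $\mathbb E_t\xi_{t,k}=0$, $|\xi_{t,k}|\le5/v_k$ and $\mathbb E_t\xi_{t,k}^2\le10/v_k$. This gives (M3). ∎

**Remark.** The MAB algorithm of [11] also imposes the constraint $w_{t,k}\ge1/T$, and our definition counts an active projection as a raise. For the log-barrier with rates at most $1$, this constraint never binds against our adversary. As in (3), a coordinate can fall only in a round where its loss is nonzero, and by a factor of at most $2$. It therefore stays at least $\gamma_m/8>1/T$. For that algorithm, with any schedule of such rates, the lower bound counts actual increases of the learning rate.

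## B Omitted details for Section 3

### B.1 Preliminaries

Let $\psi$ be a $\nu$-self-concordant barrier for $\Omega$, and let $\|h\|_w=\|h\|_{\nabla^2\psi(w)}$. Put $\omega(x)=x-\ln(1+x)$. Its conjugate is $\omega_*(x)=-x-\ln(1-x)$, which is at most $x^2$ on $[0,1/2]$. We use the following standard facts for an interior point $w$; see [13, Sections 4.1–4.2] and [14, Proposition 2.3.2].

- **(B1)** If $\|h\|_w\le1$, then $w+h\in\Omega$.
- **(B2)** If $u\in\Omega$ and $\langle\nabla\psi(w),u-w\rangle\ge0$, then $\|u-w\|_w\le\nu+2\sqrt\nu\le3\nu$.
- **(B3)** $D_\psi(u,w)\ge\omega(\|u-w\|_w)$. If $\|u-w\|_w<1$, then also $D_\psi(u,w)\le\omega_*(\|u-w\|_w)$.
- **(B4)** For $u\in\Omega$, $\psi\big((1-\frac1T)u+\frac1Tw\big)\le\psi(w)+\nu\ln T$.

We also use Pinelis' inequality [17]. If $X_1,\dots,X_n$ are martingale differences in a Euclidean space with $\|X_r\|\le c$, then $\Pr\big[\|\sum_rX_r\|>c\sqrt{2n\Lambda}\big]\le2e^{-\Lambda}$.

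### B.2 Proof of Theorem 3.1

All rounds are mirror steps, and the rate changes at most $J$ times within $[\eta,2\eta]$. Let $\tau$ be the first round in which $G_t\not\preceq\lambda^2\sum_{s\in\mathcal S}G_s$ although $\mathcal S$ already has $J+1$ elements. Set $\tau=T+1$ if there is no such round.

Put $g_t(u)=\sqrt{G_t(u,1)}$. By (B2), (B3) and $\omega(x)\ge(x-1)/2$,
$$g_1(u)\le4\nu,\qquad D_\psi(u,w_t)\ge g_t(u)/2-1.\tag{12}$$

**Stability.** We have $\|\hat\ell_r\|_{H_r^{-1}}\le d$ and $\eta_rd\le1/2$. By (2) and (B3),
$$D_{\psi_r}(w_r,w_{r+1})\le\omega_*(\eta_rd)/\eta_r\le2\eta d^2 .$$

**Deviation.** Define the linear functional $\zeta_r(x,y)=\langle x-yw_r,\hat\ell_r-\ell_r\rangle$. It has conditional mean zero. By (B1) and $|f_r|\le1$, we have $\|\ell_r\|_{H_r^{-1}}\le1$. Therefore $|\zeta_r|\le2d\sqrt{G_r}$ pointwise.

The elements of $\mathcal S$ divide the rounds before $\tau$ into at most $J+1$ epochs. In the epoch starting at $s$ we have $G_r\preceq\lambda^2W_s$, where $W_s=\sum_{s'\in\mathcal S,\,s'\le s}G_{s'}$ is known at its start. So $\zeta_r$ has norm at most $2d\lambda$ in the norm dual to $\sqrt{W_s}$.

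Apply Pinelis' inequality for every possible start and length, replacing increments outside the epoch by zero. Then sum over the epochs using Cauchy–Schwarz. With probability at least $1-\delta/2$, for all $t\le\tau$ and all $u$,
$$\sum_{r<t}\langle u-w_r,\hat\ell_r-\ell_r\rangle\le E\sum_{s\in\mathcal S,\,s<t}g_s(u).\tag{13}$$
We assume this event.

**Cancellation.** Each $s\in\mathcal S$ with $1<s<t$ contributes to (1) the term
$$-\frac{D_\psi(u,w_s)}{2J\eta}=-2E\,D_\psi(u,w_s)\le-Eg_s(u)+2E .$$
These terms cancel (13) except for $Eg_1(u)\le4\nu E$. Also, $2\eta d^2T+4\nu E+2JE\le3\nu/\eta$. Thus, for $2\le t\le\tau$ and every interior $u$,
$$\sum_{r<t}\langle w_r-u,\ell_r\rangle+\frac{D_\psi(u,w_t)}{2\eta}\le\frac{\psi(u)-\psi(w_1)+3\nu}\eta.\tag{14}$$

**The budget of raises suffices.** Let $\|u-w_1\|_{H_1}\le1/2$. Then $\psi(u)-\psi(w_1)\le1/4$ by (B3), and the sum in (14) is at least $-2T$. By (12) and (14),
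$$g_t(u)\le\rho:=8\eta T+16\nu\qquad\text{for all }t\le\min\{\tau,T\}.$$
For $\|h\|_{H_1}=1/2$, write $(h,0)=(w_1+h,1)-(w_1,1)$. The triangle inequality gives $\sqrt{G_t(h,0)}\le2\rho$. Consequently
$$\sqrt{G_t(x,y)}\le\rho|y|+4\rho\|x-yw_1\|_{H_1},$$
so $G_t\preceq25\rho^2G_1$.

Our parameters satisfy $8\eta T\le\sqrt T/(J\lambda)$, $\sqrt{J+2}\le J$, $\lambda^{m+1}\ge100\sqrt T$ and $\lambda^m\ge100\nu J$. Hence
$$5\sqrt{J+2}\,\rho\le5\sqrt T/\lambda+80\nu J\le\lambda^m.\tag{15}$$
Suppose that $\tau\le T$. Whenever $G\not\preceq\lambda^2W$, we have $\det(W+G)>\lambda^2\det W$. This has happened $J+1$ times by round $\tau$, so
$$\lambda^{2(J+1)}<\frac{\det\sum_{s\in\mathcal S\cup\{\tau\}}G_s}{\det G_1}\le\big(25(J+2)\rho^2\big)^{d+1}\le\lambda^{2J},$$
a contradiction. Therefore $\tau=T+1$. If $m=1$, then (15) gives $G_t\preceq\lambda^2G_1$ for all $t$, and no raise occurs.

**The regret.** Let $u^\star$ be a best action. Use (14) with $t=T+1$ and $u=(1-\frac1T)u^\star+\frac1Tw_1$. By (B4),
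$$\sum_t\langle w_t-u^\star,\ell_t\rangle\le2+\nu(\ln T+3)/\eta .$$
By Azuma's inequality, $\sum_t\langle\tilde w_t-w_t,\ell_t\rangle\le\sqrt{2T\Lambda}$ with probability at least $1-\delta/2$. Substituting $1/\eta=4JE$ completes the proof. ∎

### B.3 Proof of Theorem 3.2

Identify $\Omega$ with $\Delta_K$ for $K=d+1$, and identify affine losses with vectors in $[-1,1]^K$. The Hessian and the sphere are taken in the space $\{h:\sum_kh_k=0\}$. By Proposition A.1 and Lemma 2.1, it suffices to show that the estimator has type $2$. We omit the index $t$.

For $h$ in this space,
$$\max_k\frac{|h_k|}{w_k}\le\|h\|_w\le3\nu\max_k\frac{|h_k|}{w_k}.$$
The first inequality is (B1) applied to $\pm h$. For the second, scale $h$ so that the maximum equals $1$. Then both $w+h$ and $w-h$ lie in $\Omega$, and one of them satisfies the hypothesis of (B2). In particular,
$$\tilde w_k\le2w_k,\qquad\frac{1-w_k}{w_k}\le\|e_k-w\|_w\le\frac{3\nu}{w_k}.$$
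The estimator is unbiased along the simplex, so $\mathbb E_t\xi_k=0$. Also,
$$|\xi_k|\le\frac{3d\nu\,|\langle\tilde w,\ell\rangle|}{w_k}+2.\tag{16}$$
For $p=2$, the variance bound in (M3) follows from $|\xi_k|\le Q/v_k$. There are three cases.

*The iterate is aligned.* Play $\ell=\mathbf 1$. Then $\xi_k=d\langle H^{1/2}(e_k-w),z\rangle$. For $k<K$, inequality (10) gives
$$\mathbb E_t\xi_k^2=d\,\|e_k-w\|_w^2\ge\frac1{4v_k^2},$$
which is (M1). Since $w_k\ge v_k/4$ for all $k$, (16) gives (M3).

*The iterate is not aligned, and $w_k\ge u_k/2$ for all $k$.* Play $\ell_k=\mathbb 1\{w_k>u_k\}$. Then (11) gives (M2), and (16) again gives (M3).

*Some $w_k$ is less than $u_k/2$.* Choose an arm $a$ that minimizes $w_a/u_a$, and play $\ell=-e_a$. Then
$$\sum_kv_k\langle w-e_k,\ell\rangle=\|v\|_1(u_a-w_a)\ge v_a/2,$$
which gives (M2). Moreover, $|\langle\tilde w,\ell\rangle|\le2w_a$ and $w_a/w_k\le u_a/u_k\le2/v_k$. By (16), $|\xi_k|\le12d\nu/v_k+2\le Q/v_k$, which gives (M3). ∎
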